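# An Error Bound for Conditionally Stable Inverse Problems with Inexact Operator, Optimal in Polynomial Time Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

If the operator of a linear inverse problem is described by a function that is known only approximately, this function can be reconstructed together with the solution. The resulting total least squares problem is not convex. We determine how much of its accuracy can be reached by efficient computation. Let $\delta$ and $\epsilon$ be the noise levels of data and operator, let both unknowns lie in known bounded closed convex sets, and assume a conditional stability estimate with modulus $\psi$ for the joint problem. We give an iteration with convex steps whose error, from every starting point, is asymptotically at most

$$E=\sup\big\{e\ge 0:\ e\le \psi\big(\sqrt{\delta^2+\epsilon^2e^2}\big)\big\}.$$

For concave unbounded $\psi$ and rational $\delta,\epsilon>0$, we prove that no smaller bound depending only on $\psi,\delta,\epsilon$ can be guaranteed in polynomial time, unless NP = RP. For a Hölder modulus with exponent $\theta<1$, the bound has the order $\delta^\theta+\epsilon^{\theta/(1-\theta)}$. In a calibration example with such a modulus, Tikhonov regularization and unstructured total least squares cannot beat the order $\epsilon^\theta$.

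## 1 Introduction

Let $A_0:\mathcal V\to\mathcal H$ be a bounded linear operator between real Hilbert spaces. We wish to recover a solution $f^\dagger$ of

$$A_0f=g_0 \tag{1}$$

from data $g_\delta$ and an operator $A_\epsilon$ with $\|g_\delta-g_0\|\le\delta$ and $\|A_\epsilon-A_0\|\le\epsilon$. Uncertain blurring kernels, attenuation maps and detector gains all lead to this problem.

The total least squares (TLS) method of Golub and Van Loan [16] corrects the operator along with the data. Its regularized version R-TLS [14] and the dual version D-RTLS were analyzed in [21, 24]. In Hilbert scales they have errors of order $(\delta+\epsilon)^\theta$, where $\delta^\theta$ is the optimal order for an exact operator. Tikhonov regularization with the uncorrected operator has the same order, so these bounds show no benefit from the correction.

Bleyer and Ramlau [7] made use of the structure of the operator error. They write $A_0=B(k_0,\cdot)$ and $A_\epsilon=B(k_\epsilon,\cdot)$ with a bilinear map $B$, and minimize

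$$\tfrac12\|B(k,f)-g_\delta\|^2+\tfrac\gamma2\|k-k_\epsilon\|^2+\tfrac\alpha2\|Lf\|^2+\beta\mathcal R(k). \tag{2}$$

This is the double regularized total least squares method (dbl-RTLS). For weak-to-strong continuous $B$, for $L=I$, and under a source condition with a smallness assumption, they obtain the error $\mathcal O(\sqrt{\delta+\epsilon})$ for global minimizers. Their alternating algorithm [8] is shown to reach critical points.

Later work treats existence in infinite dimensions [10], tensorial lifting [2], iterations with an uncorrected operator [6], and robust estimates designed by convex programming [3]. In a statistical model, Spokoiny [23] proves strong concavity of a related likelihood on a local set. Global minimization remains a difficulty, both in applications [17] and in theory [18]. Two questions are therefore left. How much accuracy does the correction of the operator gain, and how much of this gain can be computed?

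We answer them under a conditional stability estimate

$$\|f-f^\dagger\|\le\psi\big(\|B(k,f)-g_0\|\big),$$

assumed for $k$ and $f$ in known bounded closed convex sets. Any pair from these sets that fits the data to within $\delta$ has error at most $\psi(2\delta)$, whatever the value of $\epsilon$. Finding such a pair is a nonconvex problem. Our main result is that efficient methods are governed by a different number,

$$E=E_\psi(\delta,\epsilon):=\sup\big\{e\ge0:\ e\le\psi(\tau(e))\big\},\qquad \tau(e):=\sqrt{\delta^2+\epsilon^2e^2}. \tag{3}$$

- An iteration with convex steps reaches every accuracy above $E$ from every starting point (Theorem 4.2). It does not use $\psi$, and the number of steps is independent of the dimension. No weak continuity of $B$ is needed, and $L$ may be unbounded.
- Let $\psi$ be concave and unbounded, and let $\delta,\epsilon>0$ be rational. Unless NP = RP, no polynomial-time algorithm guarantees an accuracy below $E$ on all finite-dimensional problems with these parameters (Theorem 5.2).

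For $\psi(d)=\Lambda d$ and $\Lambda\epsilon<1$ we get $E=\Lambda\delta/\sqrt{1-\Lambda^2\epsilon^2}$. At $\Lambda\epsilon=1$ the bound becomes infinite, although exact minimization still gives the error $2\Lambda\delta$. For $\psi(d)=\Lambda d^\theta$ with $\theta<1$, the bound has the order $\delta^\theta+\epsilon^{\theta/(1-\theta)}$.

The iteration also adapts to the individual problem. Suppose only that $A_0$ is Hölder stable with exponent $\theta$. If $\delta\gg\epsilon^{1+\theta}$, its error is within a factor $2+o(1)$ of a two-point lower bound for the given $B$ and $f^\dagger$ (Theorem 4.4). Unless NP = RP, the exponent $1+\theta$ cannot be increased for any polynomial-time method (Corollary 5.6).

Several ingredients are known. The iteration combines variable projection [15] with a Landweber step that uses a frozen adjoint, cf. [19]. Local convergence of the Landweber method under Hölder stability was proved in [11], and Tikhonov regularization under conditional stability is studied in [12]. Some problems with structured matrix uncertainty are known to be NP-hard [22], as is approximate maximization of quadratic functions and norms over polytopes [4, 9]. We need a geometric refinement of the latter fact. We prove it using low-degree extensions [1] and local polytopes of codes [13]; see [5] for another use of tensor codes in place of the PCP theorem. To our knowledge, neither the bound (3) nor a matching complexity bound has appeared before.

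Section 2 states the problem and Section 3 the method. Section 4 contains the error analysis and Section 5 the lower bound. Section 6 compares the method with uncorrected regularization in an example.

## 2 Problem formulation and examples

Let $\mathcal U,\mathcal V,\mathcal H$ be real Hilbert spaces, and let $B:\mathcal U\times\mathcal V\to\mathcal H$ be bilinear with $\|B(k,f)\|\le C\|k\|\|f\|$. We write $A_k=B(k,\cdot)$, $A_0=A_{k_0}$ and $A_\epsilon=A_{k_\epsilon}$. The given objects are $B$, $k_\epsilon$, $g_\delta$ and two sets $K\subset\mathcal U$, $F\subset\mathcal V$.

**Assumption A.**

- (A1) The sets $K$ and $F$ are bounded, closed and convex, $k_0\in K$, $f^\dagger\in F$, and $B(k_0,f^\dagger)=g_0$.
- (A2) We have $\|g_\delta-g_0\|\le\delta$, and $\|A_k-A_\epsilon\|\le\epsilon$ for all $k\in K$.
- (A3) For a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$,
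$$\|f-f^\dagger\|\le\psi\big(\|B(k,f)-g_0\|\big)\qquad\text{for all }(k,f)\in K\times F.$$

We allow $\psi(0)>0$, so (A3) does not require identifiability of $f^\dagger$. Identifiability of $k_0$ is never required.

**Example 1.** The last three terms of (2) correspond to the sets

$$K=\{k:\ C\|k-k_\epsilon\|\le\epsilon,\ \mathcal R(k)\le\rho_1\},\qquad F=\{f\in\mathscr D(L):\ \|Lf\|\le\rho_2\}.$$

Here $\mathcal R$ may be any convex lower semicontinuous functional, such as an $\ell_1$ norm. The operator $L$ only has to be closed and bounded below.

**Example 2.** Suppose that $\|f\|\le\varrho$ on $F$ and that, for some $0<\theta<1$,

$$\|f-f^\dagger\|\le\Lambda\|A_0(f-f^\dagger)\|^\theta\qquad(f\in F). \tag{4}$$

For $F$ as in Example 1 with $L$ self-adjoint and strictly positive, this follows by interpolation from the usual link condition $\|A_0u\|\ge c\|L^{-a}u\|$, with $\theta=1/(1+a)$. By (A2), $\|A_0(f-f^\dagger)\|\le\|B(k,f)-g_0\|+2\epsilon\varrho$. Hence (A3) holds for every $B$ with

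$$\psi(d)=\min\{2\varrho,\ \Lambda(d+2\epsilon\varrho)^\theta\}. \tag{5}$$

If the data carry information about $k_0$, much smaller moduli are possible. Section 6 gives an example.

## 3 A Landweber iteration with kernel correction

The constrained form of dbl-RTLS is to minimize $\|B(k,f)-g_\delta\|$ over $K\times F$. We do not attempt to solve this problem globally. Choose $f^0\in F$ and step sizes $t_n>0$ with $t_n\to0$ and $\sum_n t_n=\infty$, and iterate

$$k^n\in\operatorname*{arg\,min}_{k\in K}\|B(k,f^n)-g_\delta\|, \tag{6a}$$

$$f^{n+1}=\Pi_F\Big(f^n-t_nA_\epsilon^*\big(B(k^n,f^n)-g_\delta\big)\Big). \tag{6b}$$

Here $\Pi_F$ is the metric projection onto $F$. It may be evaluated inexactly: any $f^{n+1}\in F$ within distance $t_n^2$ of the right-hand side of (6b) is allowed. Problem (6a) minimizes a continuous convex functional over a weakly compact set, so it has a solution.

The residual in (6b) uses the corrected kernel, while the adjoint uses the measured one. With $A_{k^n}^*$ in place of $A_\epsilon^*$, the proof below gives $E_\psi(\delta,2\epsilon)$ instead of the sharp bound.

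## 4 Convergence and convergence rates

The analysis rests on the following inequality.

**Lemma 4.1.** *Assume (A1) and (A2). Let $f\in F$, and let $k$ minimize $\|B(\cdot,f)-g_\delta\|$ over $K$. Put*

$$u=f-f^\dagger,\qquad r=B(k,f)-g_\delta,\qquad d=\|B(k,f)-g_0\|,\qquad\tau=\tau(\|u\|).$$

*If $d\ge\tau$, then $\langle A_\epsilon^*r,u\rangle\ge(d-\tau)^2$.*

*Proof.* Since $K$ is convex and contains $k_0$, the optimality of $k$ gives $\langle r,B(k_0-k,f)\rangle\ge0$. Equivalently, $\langle r,A_0f-g_\delta\rangle\ge\|r\|^2$.

Set $\xi=g_\delta-g_0$, $\zeta=(A_\epsilon-A_0)u$ and $v_\pm=(\xi\pm\zeta)/2$. Then $A_\epsilon u=(A_0f-g_\delta)+2v_+$, and therefore

$$\langle A_\epsilon^*r,u\rangle\ge\|r\|^2+2\langle r,v_+\rangle=\|r+v_+\|^2-\|v_+\|^2. \tag{7}$$

The parallelogram law yields $\|v_+\|+\|v_-\|\le(\|\xi\|^2+\|\zeta\|^2)^{1/2}\le\tau$. As $d=\|r+v_++v_-\|$, we obtain

$$\|r+v_+\|\ge d-\|v_-\|\ge(d-\tau)+\|v_+\|.$$

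Inserting this into (7) proves the claim. ∎

### 4.1 Convergence

**Theorem 4.2 (Global error bound).** *Let Assumption A hold, let $\Gamma\ge\max\{\|A_\epsilon\|,\operatorname{diam}F\}$, and let $e>E_\psi(\delta,\epsilon)$. There is a number $N$, depending only on $\psi,\delta,\epsilon,e,\Gamma$ and the step sizes, such that for every $f^0\in F$*

$$\|f^n-f^\dagger\|\le e\qquad\text{for all }n\ge N.$$

*In particular, $\limsup_n\|f^n-f^\dagger\|\le E_\psi(\delta,\epsilon)$.*

*Proof.* We may assume $e<\Gamma$. Fix $e'$ with $E<e'<e$. On $[e',\Gamma]$ we have $\psi(\tau(x))<x$. By continuity and compactness, there is $\gamma>0$ with

$$\psi(\tau(x)+\gamma)<x\qquad(e'\le x\le\Gamma). \tag{8}$$

Write $e_n=\|f^n-f^\dagger\|$ and $r^n=B(k^n,f^n)-g_\delta$. By (6a), $\|r^n\|\le\|A_0f^n-g_\delta\|\le(\Gamma+\epsilon)\Gamma+\delta$. Hence $\|A_\epsilon^*r^n\|\le G:=\Gamma((\Gamma+\epsilon)\Gamma+\delta)$. Choose $n_0$ such that

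$$t_n(G^2+2\Gamma)\le\gamma^2\quad\text{and}\quad t_nG+t_n^2\le e-e'\qquad(n\ge n_0).$$

Let $n\ge n_0$, and suppose first that $e_n\ge e'$. Then (A3) and (8) imply $\|B(k^n,f^n)-g_0\|>\tau(e_n)+\gamma$. Lemma 4.1 gives $\langle A_\epsilon^*r^n,f^n-f^\dagger\rangle\ge\gamma^2$. The projection is nonexpansive, and its inexact evaluation adds at most $2\Gamma t_n^2$ to the squared error. Thus

$$e_{n+1}^2\le e_n^2-2t_n\gamma^2+t_n^2(G^2+2\Gamma)\le e_n^2-t_n\gamma^2. \tag{9}$$

If instead $e_n<e'$, then $e_{n+1}\le e'+t_nG+t_n^2\le e$. In both cases $e_n\le e$ implies $e_{n+1}\le e$.

Now choose $N$ with $\gamma^2\sum_{n_0\le n<N}t_n>\Gamma^2$. By (9), some $n\in[n_0,N)$ satisfies $e_n<e'$. All later errors are at most $e$. ∎

The theorem controls all late iterates, so early stopping is not needed. It does not assert that the iterates have a limit.

### 4.2 Convergence rates

**Corollary 4.3 (Convergence rates).** *The bound of Theorem 4.2 has the following values.*

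*(i) If $\psi(d)=\Lambda d$, then $E=\Lambda\delta/\sqrt{1-\Lambda^2\epsilon^2}$ for $\Lambda\epsilon<1$, and $E=\infty$ for $\Lambda\epsilon\ge1$.*

*(ii) If $\psi(d)=\Lambda d^\theta$ with $0<\theta<1$, then $E$ equals $\Lambda\delta^\theta+(\Lambda\epsilon^\theta)^{1/(1-\theta)}$ up to factors depending only on $\theta$.*

*(iii) If $\psi$ is given by (5), then $E\le\Lambda(\delta+4\epsilon\varrho)^\theta$.*

*Proof.* For (i), square the inequality in (3). For (ii), use $\max\{\delta,\epsilon e\}\le\tau(e)\le\sqrt2\max\{\delta,\epsilon e\}$. In (iii), every $e$ admitted in (3) is at most $2\varrho$, so $\tau(e)\le\delta+2\epsilon\varrho$. ∎

Part (iii) is the classical order. Since (6) does not involve $\psi$, it satisfies the bound for every valid modulus at once. We use this to compare it with the best accuracy for the individual problem. Let

$$\omega:=\sup\{\|f-f^\dagger\|:\ (k,f)\in K\times F,\ \|B(k,f)-g_0\|\le\delta\}.$$

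Each pair in this supremum could have produced the observation $g_\delta=g_0$. Hence no method, whatever its cost, can guarantee an error below $\omega/2$ for all of them.

**Theorem 4.4 (Adaptation).** *Assume (A1) and (A2), with $\delta>0$ and $\kappa:=\epsilon\omega/\delta<1/3$. Then*

$$\limsup_{n\to\infty}\|f^n-f^\dagger\|\le\frac{\omega}{\sqrt{(1-\kappa)(1-3\kappa)}}.$$

*In the setting of Example 2, with $\Lambda,\varrho,\theta$ fixed, $\kappa\to0$ whenever $\epsilon\to0$ and $\epsilon^{1+\theta}/\delta\to0$.*

*Proof.* Let $(k,f)\in K\times F$, $u=f-f^\dagger$ and $d=\|B(k,f)-g_0\|$. Suppose that $\|u\|>\omega$, and take $s$ with $\omega/\|u\|<s<1$. Bilinearity gives

$$B\big(k_0+s(k-k_0),f^\dagger+su\big)-g_0=s\big(B(k,f)-g_0\big)-s(1-s)B(k-k_0,u).$$

The left-hand side has norm greater than $\delta$, because $s\|u\|>\omega$. Thus $\delta<sd+2\epsilon s\|u\|$. Letting $s\downarrow\omega/\|u\|$, we get $(1-2\kappa)\delta\|u\|\le\omega d$. Hence (A3) holds with

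$$\psi(d)=\omega\max\Big\{1,\ \frac{d}{(1-2\kappa)\delta}\Big\}.$$

Since $\tau(e)\ge\delta$, the inequality $e\le\psi(\tau(e))$ reads $(1-2\kappa)^2e^2\le\omega^2+\kappa^2e^2$. Theorem 4.2 now gives the first claim.

In Example 2, (5) gives $\omega\le\Lambda(\delta+2\epsilon\varrho)^\theta$. With $x=\epsilon^{1+\theta}/\delta$, it follows that $\kappa\le\Lambda\big(x^{1-\theta}\epsilon^{\theta^2}+(2\varrho)^\theta x\big)$. ∎

## 5 Optimality among polynomial-time methods

**Definition 5.1.** *A problem is called discrete if*

- *$\mathcal U,\mathcal V,\mathcal H$ are Euclidean spaces of arbitrary finite dimensions, and $B,k_\epsilon,g_\delta$ are rational;*
- *$K$ is a polytope given by rational linear inequalities;*
- *$F=\{f:\|Lf\|\le1\}$ for a positive rational diagonal matrix $L$.*

*The input is $(B,k_\epsilon,g_\delta,K,L)$. An algorithm has accuracy $e$ on a class of such problems if, for each of them, it returns a vector within distance $e$ of $f^\dagger$. A randomized algorithm must do so with probability at least $2/3$.*

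*We denote by $\mathcal C(\psi,\delta,\epsilon,\Gamma)$ the class of discrete problems that satisfy Assumption A and $\max\{\|A_\epsilon\|,\operatorname{diam}F\}\le\Gamma$.*

**Theorem 5.2 (Optimality).** *Fix $\psi$ and rational $\delta,\epsilon>0$, and let $E=E_\psi(\delta,\epsilon)$.*

*(i) For every $e>E$ and every $\Gamma$, a deterministic polynomial-time algorithm has accuracy $e$ on $\mathcal C(\psi,\delta,\epsilon,\Gamma)$.*

*(ii) Let $\psi$ be concave and unbounded. For every $0\le e<E$ there is a $\Gamma$ such that, unless NP = RP, no randomized polynomial-time algorithm has accuracy $e$ on $\mathcal C(\psi,\delta,\epsilon,\Gamma)$.*

*Proof of (i).* Run (6) from $f^0=0$ with rational step sizes. By Theorem 4.2, a fixed number of steps suffices for the whole class. Step (6a) is a convex quadratic program, which can be solved exactly in polynomial time [20]. A rational point of $F$ within $t_n^2$ of the projection in (6b) is found in polynomial time by bisection on the Lagrange multiplier. ∎

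For (ii) we use the theorem of Valiant and Vazirani [25]: *if a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every uniquely satisfiable 3-CNF formula, then NP = RP.*

Replace each clause, with literals $l_1,l_2,l_3$, by the equation $l_1+l_2+l_3=1+z'+2z''$ in two new binary variables. This preserves the number of solutions. It therefore suffices to find the solution of a uniquely solvable system

$$Dz=b,\qquad z\in\{0,1\}^n, \tag{10}$$

where $D$ and $b$ are integral and each row of $D$ has $\ell_1$ norm at most 6.

### 5.1 A polytope with one hidden long vertex

**Proposition 5.3.** *Fix $0<\eta<1$. From (10) one can construct, in polynomial time, rational inequalities defining a polytope $\widehat P$ with a coordinate projection $P$ that has the following property. If (10) has exactly one solution, then $P$ contains a unit vector $p^*$ from which this solution can be read, and every $p\in P$ has the form*

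$$p=sp^*+(1-s)w,\qquad 0\le s\le1,\quad\|w\|\le\eta. \tag{11}$$

Choose an even integer $J\ge4$ with $5/J+0.9^J\le\eta^2$, and put $\beta=J^{-2}$. After adding variables that are forced to be zero, we may assume $n=m^m$ with $m\ge2$. This increases $n$ at most polynomially.

Choose a prime $q$ with $m^2/\beta\le q\le2m^2/\beta$, and let $X=\mathbb F_q^m$. We index the variables by $I=\{0,\dots,m-1\}^m\subset X$. Since $m\le\log_2n$, the number $q^m\le(2/\beta)^mn^2$ is polynomial in $n$. The symbol $\mathbb E$ denotes a uniform average.

A *line* is an axis-parallel line in $X$. A *codeword* is a function $X\to\mathbb F_q$ whose restriction to every line is a polynomial of degree less than $m$. By interpolation in one coordinate at a time, every function on $I$ extends to exactly one codeword. Two distinct polynomials of degree less than $m$ agree on at most a fraction $\beta/m$ of a line.

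Let $Q$ be the cone of arrays $y(x,a)$, with $x\in X$ and $a\in\mathbb F_q$, that satisfy the following conditions.

- (Q1) For each line $\ell$ there is a nonnegative measure $\mu_\ell$ on the polynomials of degree less than $m$ on $\ell$ such that $y(x,a)=\mu_\ell\{\pi:\pi(x)=a\}$ for all $x\in\ell$ and all $a$.
- (Q2) $y(x,a)=0$ for $x\in I$ and $a\notin\{0,1\}$.
- (Q3) $\sum_{x\in I}D_{ix}\,y(x,1)=b_i|y|$ for all $i$.

Here the *mass* $|y|:=\sum_ay(x,a)$ is independent of $x$ by (Q1). With the measures as auxiliary variables, this is a linear description of polynomial size.

From now on, assume that (10) has exactly one solution, and let $c$ be the codeword extending it. The array $\mathbf 1_c$, which is 1 if $a=c(x)$ and 0 otherwise, belongs to $Q$. For $y\in Q$, let $s(y)$ be the largest $s\ge0$ with $y-s\mathbf 1_c\in Q$.

**Lemma 5.4.** *Every $y\in Q$ satisfies*

*(a) $y(x,c(x))\ge s(y)$ for all $x$, and $\mathbb E_x\,y(x,c(x))\le s(y)+\beta|y|$;*

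*(b) $\mathbb E_x\sum_{a\ne c(x)}y(x,a)^2\le0.9\,|y|^2$.*

*Proof.* We may assume $|y|=1$. Suppose that a function $\phi$ on $X$ and numbers $\phi_\ell$ satisfy, for every line $\ell$,

$$\phi_\ell\le\min_{x\in\ell}\phi(x),\qquad\mathbb E_{x\in\ell}\,\phi(x)\le\phi_\ell+\beta/m. \tag{12}$$

Then the average of $\phi$ over any one coordinate is pointwise at most $\phi+\beta/m$. Apply this in the $m-1$ directions other than that of $\ell$, and then average over $\ell$. This gives

$$\mathbb E_{x\in X}\,\phi(x)\le\phi_\ell+\beta\qquad\text{for every line }\ell. \tag{13}$$

(a) The first claim holds because elements of $Q$ are nonnegative. By the bound on the agreement of distinct polynomials, (12) holds for $\phi(x)=y(x,c(x))$ and $\phi_\ell=\mu_\ell(c|_\ell)$. Put $s=\min_\ell\phi_\ell$. Removing mass $s$ from the atom $c|_\ell$ of each $\mu_\ell$ shows that $y-s\mathbf 1_c$ satisfies (Q1). It also satisfies the homogeneous equations (Q2) and (Q3). Thus $s\le s(y)$, and (13) gives the second claim.

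(b) In the same way, (12) holds for $\phi(x)=\sum_ay(x,a)^2$ and $\phi_\ell=\sum_\pi\mu_\ell(\pi)^2$. Suppose that (b) fails. Then (13) gives $\phi_\ell>0.9-\beta>5/6$, so every $\mu_\ell$ has an atom $\pi_\ell$ of mass greater than $5/6$.

Each $x$ therefore has a unique value $c'(x)$ with $y(x,c'(x))>5/6$, and $c'|_\ell=\pi_\ell$ for every line. Hence $c'$ is a codeword. For $x\in I$, (Q2) gives $c'(x)\in\{0,1\}$ and $|y(x,1)-c'(x)|<1/6$. By (Q3), each integer $\sum_xD_{ix}c'(x)-b_i$ has modulus less than 1, so it vanishes.

Thus $c'|_I$ solves (10), and $c'=c$. But then the left-hand side of (b) is less than $1/36$, a contradiction. ∎

*Proof of Proposition 5.3.* Consider arrays $p(\mathbf x,\mathbf a)$ with $\mathbf x\in X^J$ and $\mathbf a\in\mathbb F_q^J$. A *fibre* is the array in one pair $(x_i,a_i)$ obtained by fixing all other pairs. Let $P$ consist of the arrays such that

- every fibre lies in $Q$;
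- $\sum_{\mathbf a}p(\mathbf x,\mathbf a)=1$ for every $\mathbf x$;
- $p$ is invariant under permutations of the $J$ pairs $(x_i,a_i)$.

Adding the measures from (Q1) for all fibres as variables gives a bounded polyhedron $\widehat P$ of polynomial size. We use the norm $\|p\|^2=\mathbb E_{\mathbf x}\sum_{\mathbf a}p(\mathbf x,\mathbf a)^2$. Rescaling by the rational number $|X|^{-J/2}$ makes it the Euclidean norm. The array $p^*=\mathbf 1_c^{\otimes J}$ is a unit vector in $P$ and determines $c$.

*Step 1: removing $p^*$.* Call a fibre *correct* if all its fixed pairs satisfy $a_j=c(x_j)$. The correct fibres of $p^*$ equal $\mathbf 1_c$, and its other fibres vanish. Given $p\in P$, let $s\in[0,1]$ be the minimum of $s(y)$ over the correct fibres $y$ of $p$. Then all fibres of $p-sp^*$ lie in $Q$.

If $s=1$, then $p=p^*$ and (11) holds. Otherwise $w=(p-sp^*)/(1-s)$ lies in $P$ and has a correct fibre $y_0$ with $s(y_0)=0$. It remains to show that $\|w\|\le\eta$.

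Regard $w(\mathbf x,\cdot)$ as a probability distribution. Let $\nu_{\mathbf x}$ be the induced distribution of the set $Z=\{i:a_i\ne c(x_i)\}\subset[J]:=\{1,\dots,J\}$, and put $\bar\nu=\mathbb E_{\mathbf x}\nu_{\mathbf x}$.

*Step 2: $\bar\nu(Z)\le1/J$ for every $Z\ne[J]$.* For nonempty $Z$ this follows from the permutation symmetry, since there are at least $J$ sets of the same size.

For $Z=\emptyset$, consider the function $\mathbf x\mapsto\nu_{\mathbf x}(\emptyset)$. Fibres have mass at most 1. By Lemma 5.4(a), averaging this function over one variable $x_j$ therefore increases it pointwise by at most $\beta$. Its average along the fibre $y_0$ is at most $\beta$, by the same lemma. Averaging over the other $J-1$ variables gives $\bar\nu(\emptyset)\le J\beta=1/J$.

*Step 3: $\mathbb E_{\mathbf x}\|\nu_{\mathbf x}-\bar\nu\|_1\le4/J$.* Let $\mathbf x$ and $\mathbf x'$ differ only in position $i$. Then

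$$\|\nu_{\mathbf x}-\nu_{\mathbf x'}\|_1\le2\sum_y\big|y(x_i,c(x_i))-y(x_i',c(x_i'))\big|,$$

where $y$ runs over the fibres of $w$ given by all choices of $(a_j)_{j\ne i}$. Their masses sum to 1. By Lemma 5.4(a), the term belonging to $y$ has average at most $2\beta|y|$ over $x_i$ and $x_i'$.

Resampling one position thus changes $\nu_{\mathbf x}$ by at most $4\beta$ on average. Resampling all positions in turn and applying Jensen's inequality gives the bound $4J\beta=4/J$.

*Step 4: the norm of $w$.* By Steps 2 and 3, the entries with $Z\ne[J]$ contribute to $\|w\|^2$ at most

$$\mathbb E_{\mathbf x}\sum_{Z\ne[J]}\nu_{\mathbf x}(Z)^2\le\mathbb E_{\mathbf x}\max_{Z\ne[J]}\nu_{\mathbf x}(Z)\le\frac5J.$$

For the remaining entries, let $w_j$ be the sum of $w$ over $a_{j+1},\dots,a_J$, so that $w_0=1$. Since the mass of a fibre does not depend on $x$, the array $w_j$ does not depend on $x_{j+1},\dots,x_J$. As an array in $(x_j,a_j)$, it is a sum of fibres. It therefore lies in $Q$, and its mass is $w_{j-1}$. By Lemma 5.4(b), the numbers

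$$S_j=\mathbb E_{\mathbf x}\sum_{a_1\ne c(x_1),\dots,a_j\ne c(x_j)}w_j^2$$

satisfy $S_j\le0.9\,S_{j-1}$. Hence $\|w\|^2\le5/J+S_J\le5/J+0.9^J\le\eta^2$. ∎

### 5.2 The lower bound

We now turn $P$ into an inverse problem. Let $h>0$ and $M'\ge M>\epsilon$ be rational, and put $s_0=Mh/\epsilon$. Write the points of $\widehat P$ as $(p,\mu)$, and set

$$K=\{1\}\times\widehat P,\qquad k_\epsilon=(1,0,0),\qquad F=\{(s,v):\ s^2/s_0^2+\|v\|^2/h^2\le4\}.$$

Here $s\in\mathbb R$, and $v$ has the dimension of $p$. Define

$$B\big((k_1,p,\mu),(s,v)\big)=\Big(k_1M's,\ \ k_1Mv-\epsilon sp,\ \ \epsilon\langle p,v\rangle,\ \ k_1\tfrac\delta h\,v\Big). \tag{14}$$

Take $k_0=(1,p^*,\mu^*)\in K$ and $f^\dagger=(s_0,hp^*)$. The exact data and the observed data are

$$g_0=(M's_0,\ 0,\ \epsilon h,\ \delta p^*),\qquad g_\delta=(M's_0,\ 0,\ \epsilon h,\ 0).$$

The input can be written down without knowing $p^*$. For $k\in K$ we have $(A_k-A_\epsilon)(s,v)=\epsilon(0,-sp,\langle p,v\rangle,0)$, and $\|p\|\le1$ by (11). Thus (A1) and (A2) hold.

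**Lemma 5.5.** *Let $\lambda=(1+\eta)/(1-\eta)$ and $\sigma=\tau(h)/h$.*

*(a) For $(k,f)\in K\times F$ and $d=\|B(k,f)-g_0\|$,*

$$\|f-f^\dagger\|\le\lambda\min\{h,d/\sigma\}+\frac{(1+\lambda)d}{M-\epsilon}.$$

*(b) Let $\eta^2<1-e^2/h^2$. From any rational vector within distance $e$ of $f^\dagger$, the solution of (10) can be computed in polynomial time.*

*Proof.* (a) Let $k=(1,p,\mu)$. From (11) we get $\|p-p^*\|\le(1-s)(1+\eta)$ and $1-\|p\|\ge(1-s)(1-\eta)$. Hence

$$\|p-p^*\|\le\lambda(1-\|p\|^2)\le\lambda. \tag{15}$$

Put $f_p=(s_0,hp)$ and $u=f-f_p$. Then

$$A_kf_p-g_0=\big(0,\ 0,\ \epsilon h(\|p\|^2-1),\ \delta(p-p^*)\big). \tag{16}$$

The first two blocks of $A_kf-g_0$ are therefore those of $A_ku$. Their joint norm is at least $(M-\epsilon)\|u\|$, so $\|u\|\le d/(M-\epsilon)$.

The last two blocks of $A_ku$ have joint norm at most $\sigma\|u\|$. With (15) and (16) we obtain

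$$\frac{\sigma h}{\lambda}\|p-p^*\|\le\|A_kf_p-g_0\|\le d+\sigma\|u\|.$$

Thus $\|f_p-f^\dagger\|=h\|p-p^*\|\le\lambda\min\{h,\ d/\sigma+\|u\|\}$. Adding $\|u\|$ proves (a).

(b) The second block $v$ of the given vector satisfies $\|v-hp^*\|\le e<h$. Hence $v\ne0$, and

$$2h\langle v,p^*\rangle\ge\|v\|^2+h^2-e^2\ge2\|v\|\sqrt{h^2-e^2}>2h\eta\|v\|.$$

By (11), $p^*$ is the unique maximizer of $\langle v,\cdot\rangle$ on $P$. One linear program over $\widehat P$ finds it. ∎

*Proof of Theorem 5.2(ii).* Choose a rational $h$ with $e<h<E$. There is $x>h$ with $\psi(\tau(x))\ge x$. By concavity, $\psi(d)/d$ is nonincreasing. Since $\delta>0$, we also have $\tau(h)/h>\tau(x)/x$. It follows that $\lambda':=\psi(\tau(h))/h>1$. Concavity and monotonicity then give

$$\psi(d)\ge\lambda'\min\{h,d/\sigma\}\qquad(d\ge0). \tag{17}$$

We choose the remaining parameters in the following order, using that $\psi$ is unbounded:

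1. $\eta$ with $\lambda<\lambda'$ and $\eta^2<1-e^2/h^2$;
2. $d_1\ge\sigma h$ with $\psi(d_1)\ge4h$;
3. $M>\epsilon$ with $(1+\lambda)/(M-\epsilon)\le(\lambda'-\lambda)h/d_1$, which fixes $s_0$;
4. $d_2\ge d_1$ with $\psi(d_2)\ge3s_0+3h$;
5. $M'\ge\max\{M,d_2/h\}$.

To verify (A3), let $k\in K$, $f=(s,v)\in F$ and $d=\|B(k,f)-g_0\|$. On $F$ we always have $|s-s_0|\le3s_0$ and $\|v-hp^*\|\le3h$.

- If $d\le d_1$, then $hd/d_1\le\min\{h,d/\sigma\}$. Lemma 5.5(a) and (17) give $\|f-f^\dagger\|\le\psi(d)$.
- If $d_1\le d\le d_2$, the first block of (14) gives $|s-s_0|\le d/M'\le h$. Hence $\|f-f^\dagger\|\le4h\le\psi(d)$.
- If $d\ge d_2$, then $\|f-f^\dagger\|\le3s_0+3h\le\psi(d)$.

The problem thus belongs to $\mathcal C(\psi,\delta,\epsilon,\Gamma)$ with $\Gamma=\max\{M'+\delta/h,\ 4s_0\}$. None of these parameters depends on (10). By Lemma 5.5(b), a randomized polynomial-time algorithm of accuracy $e$ would solve every uniquely solvable system (10). This implies NP = RP. ∎

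The same construction shows that the range $\delta\gg\epsilon^{1+\theta}$ in Theorem 4.4 is sharp.

**Corollary 5.6.** *Let $0<\theta<1$, and let $0<\delta\le\epsilon$ be rational with $\max\{\epsilon^\theta,\epsilon^{1-\theta}\}\le1/2$. Consider the discrete problems with $\|A_\epsilon\|\le2$ that satisfy Assumption A with $\psi(d)=5d/\epsilon$ and the conditions of Example 2 with $\Lambda=5$, $\varrho=2$. Unless NP = RP, no randomized polynomial-time algorithm has accuracy $\epsilon^\theta/4$ on these problems.*

These problems have $\omega\le5\delta/\epsilon$, and exact minimization of the misfit gives an error of at most $10\delta/\epsilon$. For $\delta\ll\epsilon^{1+\theta}$, efficient methods therefore lose a factor of order at least $\epsilon^{1+\theta}/\delta$ in the worst case.

*Proof.* In (14) take a rational $h\in[\epsilon^\theta/2,\epsilon^\theta]$, and set $M=\epsilon/h$, $M'=1$ and $\eta=1/3$. Then $2\epsilon\le M\le1$, $s_0=1$, $\lambda=2$ and $\|A_\epsilon\|\le2$. Moreover, $\|f\|\le2$ on $F$. Since $\sigma\ge\epsilon$, Lemma 5.5(a) gives (A3) with $\psi(d)=5d/\epsilon$.

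For $f\in F$ write $f-f^\dagger=(s,v)$ and $d=\|A_0(s,v)\|$. Then $|s|\le\min\{3,d\}$ and $\|v\|\le\min\{3h,2d/M\}$. As $h^{1-\theta}M^{-\theta}=h\epsilon^{-\theta}\le1$, both are at most $3d^\theta$. This proves (4) with $\Lambda=5$. Finally, $\epsilon^\theta/4\le h/2$, so Lemma 5.5(b) applies. ∎

The lower bounds are worst-case statements over $B$ and polyhedral $K$. A particular structure may admit better algorithms.

## 6 A calibration example

We close with an ill-posed problem in which the kernel correction improves the order of convergence. A blurred periodic signal is recorded twice, with a shift in between, by a detector whose gain is not known exactly.

Let $\mathcal U=\mathcal V=L_2(\mathbb R/\mathbb Z)$ and $\mathcal H=\mathcal V^2$. Let $T$ and $L$ be the Fourier multipliers with symbols $\max\{1,|j|\}^{-a}$ and $\max\{1,|j|\}^{b}$, where $a>1/2$ and $b>0$. Put $\theta=b/(a+b)$, and let $S$ be the shift by $1/4$. Since $T$ maps $L_2$ boundedly into $L_\infty$, the bilinear map

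$$B(k,f)=(k\cdot Tf,\ k\cdot STf)$$

is bounded. For $\epsilon\le1/8$ we take $k_\epsilon=1$ and

$$K=\{1+z:\ S^2z=-z,\ \|z\|_\infty\le\epsilon/\sqrt2\},\qquad F=\{f:\ \|L(f-1)\|\le\rho\}.$$

Thus the gain error contains only odd frequencies. We fix $\rho>0$ so small that $\|Tf-1\|_\infty\le1/8$ on $F$. Since $\|T\|=1$, we have $\|A_k-A_\epsilon\|\le\epsilon$ on $K$.

**Proposition 6.1.** *(i) For all $(k_0,f^\dagger)\in K\times F$ and all data of noise level $\delta$, the iteration (6) satisfies*

$$\limsup_n\|f^n-f^\dagger\|=\mathcal O\big(\delta^\theta+\epsilon^{\theta/(1-\theta)}\big).$$

*(ii) Consider any method that uses $g_\delta$ only through the functional $f\mapsto\|A_\epsilon f-g_\delta\|$. For small $\epsilon$, its worst-case error over $K\times F$ is at least $c\,\epsilon^\theta$ with $c>0$, even for exact data.*

*The constants depend only on $a,b,\rho$.*

Part (ii) covers Tikhonov regularization with any penalty and with an a priori or discrepancy-based parameter choice. It also covers R-TLS and D-RTLS. After elimination of the operator, these involve only the misfit $\|A_\epsilon f-g_\delta\|^2/(1+\|f\|^2)$ and the constraint $\|A_\epsilon f-g_\delta\|\le\delta+\epsilon\|f\|$, respectively.

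*Proof.* (i) For $(k,f)\in K\times F$ put $x=k-k_0$, $y=T(f-f^\dagger)$ and $N^2=\|x\|^2+\|y\|^2$. Then

$$B(k,f)-g_0=(x+y,\ x+Sy)+\big(x(Tf-1)+(k_0-1)y,\ \ x(STf-1)+(k_0-1)Sy\big).$$

From $S^2x=-x$ we get $\langle x,Sx\rangle=0$, so $\|x+S^*x\|=\sqrt2\|x\|$. The squared norm of the first vector on the right is therefore

$$2N^2+2\langle x+S^*x,y\rangle\ge(2-\sqrt2)N^2\ge(3N/4)^2.$$

The second vector has norm at most $N/4$. Hence $\|y\|\le2\|B(k,f)-g_0\|$. The interpolation inequality $\|u\|\le\|Tu\|^\theta\|Lu\|^{1-\theta}$ now gives (A3) with $\psi(d)=2\rho^{1-\theta}d^\theta$. Corollary 4.3(ii) applies.

(ii) For odd $j\ge1$ let $z(t)=(\epsilon/\sqrt2)\cos(2\pi jt)$, $y=(z+S^*z)/2$ and $u=j^ay$. Then $Tu=y$ and $\|y\|=\epsilon/\sqrt8$. Choose the largest odd $j$ with $\|Lu\|=j^{a+b}\|y\|\le\rho$. For small $\epsilon$ this gives $\|u\|\ge c\,\epsilon^\theta$.

The pairs $(1\pm z,\,1\mp u)$ belong to $K\times F$. Their exact data are $g_1\pm g_2$, where

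$$g_1=(1-zy,\ 1-zSy),\qquad g_2=(z-y,\ z-Sy).$$

We have $A_\epsilon^*g_2=T(z+S^*z-2y)=0$. Also $\langle g_1,g_2\rangle=0$, because $g_1$ contains only even frequencies and $g_2$ only odd ones. Hence $\|A_\epsilon f-g_1-g_2\|=\|A_\epsilon f-g_1+g_2\|$ for every $f$. The method returns the same element for both data sets, and this element has distance at least $\|u\|$ from one of the two solutions. ∎

For $a=b$, the iteration thus has error $\mathcal O(\sqrt\delta+\epsilon)$, while the methods in (ii) remain at order $\sqrt\epsilon$ or worse.
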